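\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\iH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\Var}{\mathrm{Var}}

\title{\bf Renewal Theory for Temporal Point Processes\\ with Unbounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory a temporal point process can carry before Blackwell's renewal theorem breaks down. The process is specified by the conditional density of a duration given all earlier durations. Its memory is measured by $I_n$, the Fisher information in that density about a common rescaling of the current duration and its $n$ predecessors. For any positive nondecreasing sequence $J_n$, we prove that Blackwell's theorem holds for all stationary duration processes with $I_n=O(J_n)$ and finite mean-value function if and only if $\sum_n 1/J_n=\infty$. No Markov property, mixing condition, ergodicity or moment of the durations is assumed. The same series governs self-regulation: the smallest attainable variance of the count in a window containing $n$ events on average has order $\sum_{j<n}1/J_j$. For ergodic durations without densities, we show that the renewal theorem can fail only if the durations are arithmetic or every block sum is determined by the durations outside the block. The results apply to mixture transition distribution and autoregressive conditional duration models of infinite order, and to long-memory models that are not strongly mixing.
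\end{abstract}

\section{Introduction}

Many models for temporal point patterns are built from the conditional density of the next duration, or interval between events, given the previous ones. When the durations are identically distributed, such a model is often read as a renewal process with dependence. That reading raises the question of how much of renewal theory remains true. The central result at stake is the theorem of Blackwell (1948). For independent nonlattice durations with mean $\mu$, the mean-value function $m(t)=E[N(t)]$ satisfies
\begin{equation}\label{eq:blackwell}
m(t+h)-m(t)\longrightarrow h/\mu \qquad (t\to\infty),\quad h>0 .
\end{equation}
Thus an event at the origin has no lasting effect on the event rate. Unlike the law of large numbers, \eqref{eq:blackwell} does not follow from ergodicity. Events scheduled at the integers and displaced by small independent errors have one-dependent durations, and they keep their phase forever.

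Our starting point is Zheng, Kottas and Sans\'o (2024), who construct dependent renewal processes from mixture transition distribution (MTD) models. They prove $N(t)/t\to1/\mu$ for a common component kernel under a geometric drift condition. For the mean-value function they obtain an upper bound on the long-run rate, assuming bounded hazards. They also propose the framework for self-regulating patterns, and note that its memory is restricted to finitely many lags. This suggests two questions about duration models in general. Which property of the conditional density decides whether the renewal theorem holds? And how regular can a given amount of memory make the point pattern?

Existing extensions of \eqref{eq:blackwell} rely on Markov structure or on asymptotic independence. Markov renewal theorems are given by Kesten (1974), Athreya, Tweedie and Vere-Jones (1980) and Alsmeyer (1994). Recently, Chan, Heydenreich and Jansen (2026) obtained exponential rates for geometrically ergodic durations of finite Markov order. Lalley (1986) treats functionals of independent variables with fading dependence, and Kombrink (2018) treats H\"older dependence on a symbolic history. Closest to our setting is Berbee (1979), who allows general stationary increments under a weak Bernoulli type of condition and a nonlattice condition. Mori (1975) and Daley and Miyazawa (2019) relate \eqref{eq:blackwell} to asymptotic properties of the point process in continuous time, which then have to be verified by other means. Asymptotic independence is a real restriction in applications. Durations between trades exhibit long memory (Deo, Hsieh and Hurvich, 2010), and the standard Gaussian long-memory sequences are not strongly mixing (Helson and Sarason, 1967).

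In this article, we show that asymptotic independence of the durations is not needed, and we identify the exact threshold that replaces it. Let $I_n$ be the Fisher information in the conditional duration density about a change of tempo that began $n$ events ago. For each nondecreasing bound $J_n$ on this information, the renewal theorem holds throughout the class $I_n=O(J_n)$ if and only if $\sum_n1/J_n=\infty$. For instance, $I_n=O(n\log n)$ is sufficient, whereas $I_n=O(n\log^{1+\delta}n)$ is not, for any $\delta>0$. The partial sums of the same series give the exact order of the smallest possible count variance. In the common duration models $I_n$ is bounded, however slowly the lag coefficients decay.

The proof adapts the slowly varying deformations used to rule out symmetry breaking in statistical mechanics (Mermin and Wagner, 1966; Fr\"ohlich and Pfister, 1981). We stretch the $j$th lagged duration by a relative amount proportional to $1/J_j$. This moves the remote past by an arbitrarily large distance while barely changing the law of the durations. The variance bound is of Cram\'er--Rao type. It is related to the kinetic uncertainty relations of Di Terlizzi and Baiesi (2019) and, for non-Markovian dynamics, Zheng and Lu (2026), which are based on rescaling a whole record. In our setting a uniform rescaling gives a bound of order $n^2/\sum_{j<n}I_j$. That bound is already finite in the limit when $I_j$ has order $j$, so it does not locate the threshold.

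Section \ref{sec:main} defines the memory profile, states the results, constructs the extremal processes, and gives an extension that requires no densities. Section \ref{sec:ill} applies the results to specific models, and Section \ref{sec:disc} discusses their scope. Proofs are in the Supplementary Material.

\section{Renewal theory for duration models}\label{sec:main}

By a \emph{duration process} we mean a strictly stationary sequence $X=(X_n)_{n\in\Z}$ with values in $(0,\infty)$. Its law is $P$, and $\mu=E(X_1)\le\infty$. The event times are given by $T_0=0$ and $T_n-T_{n-1}=X_n$. We write $N(t)$ for the number of events in $(0,t]$, $m(t)=E[N(t)]$, and $\iH_t$ for the history of the point pattern on $(-\infty,t]$. By the ergodic theorem, $\bar X=\lim_n T_n/n$ exists in $(0,\infty]$. The long-run rate is
\[
\rho=E(1/\bar X),
\]
which equals $1/\mu$ for an ergodic process.

When $\mu<\infty$, we denote by $P^*$ the law of the associated time-stationary point process. It is obtained by weighting $P$ by $X_1/\mu$ and moving the origin to a uniform point of $[0,X_1)$; see Daley and Vere-Jones (2008, Chapter 13). Total variation distance is $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$.

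\subsection{Conditional duration density}

\begin{definition}\label{def:reg}
A duration process is \emph{regular} if $X_0$ has a conditional density $f(x_0\,|\,X_{-1},X_{-2},\dots)$ given the earlier durations, where $f\ge0$ is a Borel function such that, almost surely and for every $n\ge0$, the map
\[
(x_0,\dots,x_n)\longmapsto f(x_0\,|\,x_1,\dots,x_n,X_{-n-1},X_{-n-2},\dots)
\]
is locally Lipschitz on $(0,\infty)^{n+1}$. Its \emph{memory profile} is the sequence $I_n=E(\xi_n^2)$, $n\ge0$, where
\begin{equation}\label{eq:score}
\xi_n=\frac{d}{d\eta}\Big|_{\eta=0}\log\Big\{e^{\eta}f\big(e^{\eta}X_0\,\big|\,e^{\eta}X_{-1},\dots,e^{\eta}X_{-n},X_{-n-1},X_{-n-2},\dots\big)\Big\}.
\end{equation}
\end{definition}

\begin{remark}
The derivative in \eqref{eq:score} exists almost surely by Rademacher's theorem, since $(X_0,\dots,X_{-n})$ has a density given the earlier durations. The function $f$ may vanish, and it need only integrate to one for almost every past. No continuity in the infinite past is required, and $f$ may be compatible with several stationary laws.
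\end{remark}

\begin{remark}
For a renewal process, $I_n$ is the Fisher information for a scale parameter, for every $n$. If long past durations predict a long next duration, the two rescalings in \eqref{eq:score} partly cancel. They add up when long past durations predict a short one. A growing profile therefore arises naturally from corrective feedback over many lags.
\end{remark}

\subsection{Model properties}

\begin{definition}\label{def:ren}
A duration process has the \emph{renewal property} if both of the following hold.
\begin{itemize}
\item[(a)] If $m(t)<\infty$ for some $t>0$, then $m$ is finite everywhere, $\rho<\infty$, and $m(t+h)-m(t)\to\rho h$ as $t\to\infty$, for every $h>0$.
\item[(b)] If the process is ergodic and $\mu<\infty$, then $\bigcap_t\iH_t$ is trivial under $P^*$.
\end{itemize}
\end{definition}

Part (a) is Blackwell's theorem, under the finiteness condition needed to state it. Part (b) implies that the time-stationary point process is mixing, even if its durations are not.

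Throughout, $0<J_0\le J_1\le\cdots$ is an arbitrary nondecreasing sequence of finite numbers, and
\[
R_n=\sum_{j=0}^{n-1}\frac1{J_j}.
\]
Our main result is the following dichotomy.

\begin{theo}\label{th:main}
(i) If $\sum_n1/J_n=\infty$, every regular duration process with $\sup_nI_n/J_n<\infty$ has the renewal property.

(ii) If $\sum_n1/J_n<\infty$, there is an ergodic regular duration process, with values in $[1/2,3/2]$ and $\sup_nI_n/J_n<\infty$, such that $m(t+h)-m(t)$ has no limit for some $h>0$.
\end{theo}

In case (i), the whole predictive distribution of a distant window converges to equilibrium. Let $W_t$ be the pattern in $(t,t+h]$, translated to $(0,h]$, and let $P^*_h$ be the law of $W_0$ under $P^*$.

\begin{coro}\label{cor:tv}
In Theorem \ref{th:main}(i), suppose that the process is ergodic and $\mu<\infty$. Then, for all $h>0$ and $r\ge0$,
\[
E\,\big\|P(W_t\in\cdot\,|\,\iH_r)-P^*_h\big\|\longrightarrow0\qquad(t\to\infty).
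\]
Moreover, $\|P'(W_t\in\cdot)-P_h^*\|\to0$ for every probability law $P'$ that is absolutely continuous with respect to $P$.
\end{coro}

We turn to self-regulation, which we measure by the variance of the counts under $P^*$.

\begin{theo}\label{th:var}
(i) Consider an ergodic regular duration process with $\mu<\infty$ and $I_n\le J_n$ for all $n$. If $R_n\to\infty$, then
\[
\liminf_{t\to\infty}\frac{\Var^*N(t)}{R_{\lfloor t/\mu\rfloor}}\ge\frac14 .
\]
If $I_n\le J$ for all $n$, then $\liminf_{t\to\infty}\Var^*N(t)/E^*N(t)\ge1/J$.

(ii) For every sequence $(J_n)$ there is an ergodic regular duration process with $\mu=1$, $I_n\le400J_n/J_0$, and $\Var^*N(t)\le CJ_0R_{\lfloor t\rfloor}$ for $t\ge1$. The constant $C$ is absolute.
\end{theo}

Hence a count variance of order $o(t)$, known as hyperuniformity, requires an unbounded profile. Under $I_n=O(n^a)$, the smallest attainable order is $t^{1-a}$ for $0\le a<1$, and $\log t$ for $a=1$. For $a>1$ the variance can stay bounded. The constant $1/J$ in part (i) is attained by the gamma renewal process with shape parameter $J$.

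\subsection{Construction of extremal point processes}

The second parts of both theorems come from one family, in which each timing error is corrected gradually. Let $(\eps_n)$ be independent with density $\varphi(e)=4\cos^2(2\pi e)$ on $[-1/4,1/4]$. Given $1=c_0\ge c_1\ge\cdots>0$, set
\begin{equation}\label{eq:ext}
X_n=1+\eps_n-\sum_{k\ge1}(c_{k-1}-c_k)\,\eps_{n-k}.
\end{equation}
Here $c_k$ is the fraction of an error that remains in the event times after $k$ further events.

\begin{prop}\label{prop:ext}
If $\sum_nc_n=\infty$, then \eqref{eq:ext} is an ergodic regular duration process with values in $[1/2,3/2]$ and mean one. It has the following properties.
\begin{itemize}
\item[(i)] $I_n\le400/c_n^2$ for all $n$.
\item[(ii)] $\Var^*N(t)\le C\sum_{j<\lfloor t\rfloor}c_j^2$ for $t\ge1$, with $C$ absolute.
\item[(iii)] If $\sum_nc_n^2<\infty$, then $m(t+h)-m(t)$ has no limit for some $h>0$.
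\end{itemize}
\end{prop}

In case (iii) the events form a perturbed lattice, the classical obstruction to \eqref{eq:blackwell}. Part (i) shows how little memory is needed to maintain one. Theorem \ref{th:main}(i) shows that no other mechanism, linear or not, defeats the renewal theorem with less.

\subsection{Extension to durations without densities}

A different deformation gives a criterion that needs no smoothness. For $k\ge1$, resample $(X_1,\dots,X_k)$ from its conditional law given all the other durations, past and future. Let $\Delta_k$ be the resulting change in $T_k$. Call the process \emph{rigid} if $\Delta_k=0$ almost surely for every $k$. Call it \emph{arithmetic} if there are $\alpha>0$ and a measurable function $\Gamma$ of modulus one such that $\Gamma(\sigma X)=e^{i\alpha X_1}\Gamma(X)$ almost surely, where $(\sigma X)_n=X_{n+1}$.

\begin{theo}\label{th:rigid}
An ergodic duration process has the renewal property if either of the following holds:
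\begin{itemize}
\item[(i)] there is no $d>0$ such that $P(\Delta_k\in d\Z)=1$ for all $k$;
\item[(ii)] the process is neither rigid nor arithmetic.
\end{itemize}
In particular, a non-rigid ergodic process with $\mu<\infty$ has the renewal property if and only if it is not arithmetic.
\end{theo}

Nonlattice conditions on a block sum, given the increments outside the block, go back to Berbee (1979). Theorem \ref{th:rigid} shows that, for positive increments, ergodicity can replace the accompanying weak Bernoulli hypothesis. Its proof produces a closed group of periods, in the spirit of Babillot (2002).

\begin{remark}
Neither criterion contains the other. Independent uniform durations satisfy Theorem \ref{th:rigid}, but their density is not locally Lipschitz. Conversely, take $c_n=\binom{2n}{n}4^{-n}$ in \eqref{eq:ext}. Then $I_n=O(n)$, so Theorem \ref{th:main} applies. The spectral density is proportional to $|1-e^{i\lambda}|$, and for finitely supported $h$ the variance of $\sum_jh_jX_j$ is proportional to $\sum_{i\ne j}(h_i-h_j)^2/\{4(i-j)^2-1\}$. This is the Dirichlet form of a recurrent random walk, so it can be made arbitrarily small with $h=1$ on $\{1,\dots,k\}$. The process is therefore rigid.
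\end{remark}

\section{Illustrations}\label{sec:ill}

The statements below concern any strictly stationary solution of the model in question.

\paragraph{Example 1: MTD point processes.}
Let $f=\sum_{l=1}^Lw_lf_l(x_0\,|\,x_l)$, with continuously differentiable components. For $L=\infty$, assume also that the series of derivatives converges locally uniformly in $x_0$. The score \eqref{eq:score} is then an average of component scores with respect to the posterior probabilities of the lags. Jensen's inequality gives $I_n\le\sum_lw_l\max(K_l,K_l')$, where
\[
K_l=E\{1+U\partial_u\log f_l(U|V)\}^2,\qquad
K_l'=E\{1+(U\partial_u+V\partial_v)\log f_l(U|V)\}^2 .
\]
Here $V$ has the marginal duration law and $U\,|\,V\sim f_l$. When this bound is finite, the renewal property holds. If the process is also ergodic with finite mean, its count variance grows at least linearly. Thus increasing component hazards, which Zheng et al.\ (2024) propose for self-regulation, cannot produce hyperuniformity with finite information.

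Their Burr model, which includes the Lomax models at $\gamma=1$, has
\[
uf_l(u\,|\,v)=\gamma\, g\big(\gamma\log u-\log(\lambda^\gamma+v^\gamma)\big),\qquad g(y)=\kappa e^y(1+e^y)^{-\kappa-1}.
\]
Both $g$ and $g'$ are bounded, so $L=\infty$ is allowed with arbitrary weights. We have $K_l'\le K_l=\gamma^2\kappa/(\kappa+2)$. Each conditional duration law is stochastically larger than $f_l(\cdot\,|\,0)$, so $m$ is finite. Blackwell's theorem therefore holds for every order, whether or not the mean is finite. In the ergodic case with finite mean,
\[
\liminf_{t\to\infty}\frac{\Var^*N(t)}{E^*N(t)}\ge\frac{\kappa+2}{\gamma^2\kappa}.
\]
The initialization of Zheng et al.\ (2024) makes only the marginal duration law stationary. For a Burr model of finite order it is absolutely continuous with respect to the strictly stationary law, because all densities are positive. It is thus covered by Corollary \ref{cor:tv}.

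\paragraph{Example 2: Autoregressive conditional durations of infinite order.}
Extending Engle and Russell (1998), let $X_n=\psi_n\eps_n$ with $\psi_n=b_0+\sum_{k\ge1}b_kX_{n-k}$, $b_0>0$ and $b_k\ge0$. Suppose that $\eps_n$ is independent of the past, and that $\log\eps_n$ has a continuously differentiable density $g$ with finite Fisher information $I_\eps$ for location. Then
\[
\xi_n=\Big(1-\psi_0^{-1}\sum_{k=1}^nb_kX_{-k}\Big)\frac{g'}{g}(\log\eps_0),
\]
so $I_n\le I_\eps$. Since $X_n\ge b_0\eps_n$, the function $m$ is finite. Blackwell's theorem follows with no condition on the sum or the decay of the $b_k$. This includes every stationary solution of the integrated and fractionally integrated models.

\paragraph{Example 3: Durations that are not strongly mixing.}
Let $\log X_n$ be Gaussian fractionally integrated noise with memory parameter in $(0,1/2)$ and innovation variance $s^2$. Its autoregressive coefficients $b_k$ are nonnegative and sum to one. Hence $I_n=s^{-2}(1-\sum_{k\le n}b_k)^2\le s^{-2}$. The inequality between arithmetic and geometric means gives $P(T_n\le t)\le\exp(-c\log^2n)$ for some $c>0$ and all large $n$, so $m$ is finite. Thus \eqref{eq:blackwell} holds, although the durations are not strongly mixing.

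For a latent-variable example, let $X_n=\psi_n\eps_n$. Here $(\psi_n)$ is any positive stationary ergodic sequence, independent of the i.i.d.\ positive errors $\eps_n$, which have a density. Then $\Delta_1$ has a density and Theorem \ref{th:rigid} applies, even if $(\psi_n)$ is quasi-periodic.

\section{Summary and discussion}\label{sec:disc}

For point processes specified by conditional duration densities, one series answers both questions of the Introduction. Divergence of $\sum_n1/J_n$ characterizes the memory bounds under which the renewal theorem always holds. The partial sums give the best regularity that such memory can achieve.

The threshold is exact for classes of models defined by a bound on the profile. An individual model with a larger profile may still satisfy the renewal theorem, for example through Theorem \ref{th:rigid}. We take a stationary duration law as given, and do not address its existence. We allow absolutely continuous changes of that law, but we claim neither convergence from every fixed history nor a rate of convergence. The Markov and symbolic theories give such conclusions under their stronger assumptions. The optimal constant in the first bound of Theorem \ref{th:var}(i) remains open.

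\section*{Supplementary Material}

The Supplementary Material follows the references and proves Theorems \ref{th:main}--\ref{th:rigid}, Corollary \ref{cor:tv} and Proposition \ref{prop:ext}.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\hspace*{-1.5em}Alsmeyer, G. (1994), ``On the Markov renewal theorem,'' \emph{Stochastic Processes and their Applications}, 50, 37--56.

Athreya, K. B., Tweedie, R. L., and Vere-Jones, D. (1980), ``Asymptotic behaviour of point processes with Markov-dependent intervals,'' \emph{Mathematische Nachrichten}, 99, 301--313.

Babillot, M. (2002), ``On the mixing property for hyperbolic systems,'' \emph{Israel Journal of Mathematics}, 129, 61--76.

Berbee, H. C. P. (1979), \emph{Random Walks with Stationary Increments and Renewal Theory}, Mathematical Centre Tracts 112, Amsterdam: Mathematisch Centrum.

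Blackwell, D. (1948), ``A renewal theorem,'' \emph{Duke Mathematical Journal}, 15, 145--150.

Chan, Y. J., Heydenreich, M., and Jansen, S. (2026), ``Markov renewal theory for transfer operators and point processes on the line,'' arXiv:2605.21638.

Daley, D. J. and Miyazawa, M. (2019), ``A martingale view of Blackwell's renewal theorem and its extensions to a general counting process,'' \emph{Journal of Applied Probability}, 56, 602--623.

Daley, D. J. and Vere-Jones, D. (2008), \emph{An Introduction to the Theory of Point Processes, Volume II}, New York: Springer, second edition.

Deo, R., Hsieh, M., and Hurvich, C. M. (2010), ``Long memory in intertrade durations, counts and realized volatility of NYSE stocks,'' \emph{Journal of Statistical Planning and Inference}, 140, 3715--3733.

Di Terlizzi, I. and Baiesi, M. (2019), ``Kinetic uncertainty relation,'' \emph{Journal of Physics A}, 52, 02LT03.

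Engle, R. F. and Russell, J. R. (1998), ``Autoregressive conditional duration: a new model for irregularly spaced transaction data,'' \emph{Econometrica}, 66, 1127--1162.

Erd\H{o}s, P., Feller, W., and Pollard, H. (1949), ``A property of power series with positive coefficients,'' \emph{Bulletin of the American Mathematical Society}, 55, 201--204.

Fr\"ohlich, J. and Pfister, C. (1981), ``On the absence of spontaneous symmetry breaking and of crystalline ordering in two-dimensional systems,'' \emph{Communications in Mathematical Physics}, 81, 277--298.

Helson, H. and Sarason, D. (1967), ``Past and future,'' \emph{Mathematica Scandinavica}, 21, 5--16.

Kesten, H. (1974), ``Renewal theory for functionals of a Markov chain with general state space,'' \emph{The Annals of Probability}, 2, 355--386.

Kombrink, S. (2018), ``Renewal theorems for processes with dependent interarrival times,'' \emph{Advances in Applied Probability}, 50, 1193--1216.

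Lalley, S. P. (1986), ``Renewal theorem for a class of stationary sequences,'' \emph{Probability Theory and Related Fields}, 72, 195--213.

Mermin, N. D. and Wagner, H. (1966), ``Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models,'' \emph{Physical Review Letters}, 17, 1133--1136.

Mori, T. (1975), ``Stationary random measures and renewal theory,'' \emph{Yokohama Mathematical Journal}, 23, 31--54.

Zheng, J. and Lu, Z. (2026), ``Kinetic and clock uncertainty relations in general non-Markovian jump dynamics,'' arXiv:2611.41900.

Zheng, X., Kottas, A., and Sans\'o, B. (2024), ``Mixture modeling for temporal point processes with memory,'' arXiv:2407.03774.

\endgroup

\clearpage
\begin{center}
\Large\bf Supplementary Material for ``Renewal Theory for Temporal Point Processes with Unbounded Memory''
\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
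\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Theoretical results}

\subsection{Notation}

A pattern $\omega$ is a locally finite subset of $\R$ that is unbounded in both directions. We write $\theta_v\omega=\omega-v$, and $N(B)$ for the number of points in $B$. For a duration sequence $x$, let $\omega(x)=\{T_n:n\in\Z\}$. Define a measure $Q$ on patterns by
\[
\int F\,dQ=E\int_0^{X_1}F(\theta_v\omega(X))\,dv .
\]
This is the special flow over $\sigma$ with roof $X_1$. Thus $Q$ is $\sigma$-finite and invariant under $(\theta_t)$, and it is ergodic if $X$ is. Its total mass is $\mu$, and $P^*=Q/\mu$ when $\mu<\infty$. For measurable $G\ge0$, Campbell's formula reads
\begin{equation}\label{eq:campbell}
\int\sum_{\tau\in\omega}G(\tau,\theta_\tau\omega)\,Q(d\omega)=E\int_\R G(\tau,\omega(X))\,d\tau .
\end{equation}
Indeed, the point $T_n-v$ contributes $E\int_{T_n-T_1}^{T_n}G(\tau,\omega(\sigma^nX))\,d\tau$ to the left side. By stationarity this equals $E\int_{-T_{1-n}}^{-T_{-n}}G(\tau,\omega(X))\,d\tau$, and these intervals tile $\R$.

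A bounded real measurable function $F$ of the pattern is \emph{remote} if $F(\omega)=F(\omega')$ whenever $\omega$ and $\omega'$ agree on some half-line $(-\infty,t]$. For such $F$, put
\[
\Phi(x,v)=F(\theta_v\omega(x)).
\]
This depends on $x$ only through the past $x^-=(x_j)_{j\le0}$. We say that the process \emph{forgets its phase} if, for every remote $F$, the function $v\mapsto\Phi(X,v)$ is almost surely constant outside a Lebesgue null set. The constant may depend on $X$.

\subsection{Lemmas}

The first two lemmas apply to any duration process. The other two construct the deformation for a regular process.

\begin{lemma}\label{lem:phase}
A duration process that forgets its phase has the renewal property.
\end{lemma}

\begin{proof}
Let $\mathcal L_t$ be the closed subspace of $L^2(Q)$ consisting of functions with an $\iH_t$-measurable version, and let $\Pi_t$ be the orthogonal projection onto it. As $t\to-\infty$, $\Pi_t$ converges strongly to the projection $\Pi$ onto $\mathcal L=\bigcap_t\mathcal L_t$.

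Take $H\in\mathcal L$, with $\iH_{-n}$-measurable versions $H_n$. Then $F=\arctan(\limsup_nH_n)$ is remote and equals $\arctan H$ almost everywhere. By hypothesis and the definition of $Q$, we have $F\circ\theta_t=F$ almost everywhere, for each $t$. So every element of $\mathcal L$ is invariant under the flow. If $P^*$ is ergodic, $\mathcal L$ consists of the constants. This proves part (b) of Definition \ref{def:ren}.

For part (a), let $U(B)=\sum_{n\in\Z}P(T_n\in B)$. This measure is symmetric, and $U((0,t])=m(t)$. For bounded intervals $B$ and $B'$, \eqref{eq:campbell} gives
\begin{equation}\label{eq:second}
\int N(B)N(B')\,dQ=\int_BU(B'-\tau)\,d\tau .
\end{equation}
In particular, $\int N(B)^2dQ\le|B|\{1+2m(|B|)\}$. If $m(t)<\infty$ for some $t>0$, then $N(B)\in L^2(Q)$ for short intervals, and hence for all bounded intervals. Taking $B=(0,1]$ and $B'=(0,t+1]$ in \eqref{eq:second} shows that $m$ is finite everywhere.

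Fix $h,\delta>0$, and let $H=N((0,h])$ and $G=N((0,\delta])$. The function $G\circ\theta_{-t}$ lies in $\mathcal L_{\delta-t}$, and $\Pi H$ is invariant. Therefore, as $t\to\infty$,
\[
\langle H\circ\theta_t,G\rangle=\langle\Pi_{\delta-t}H,G\circ\theta_{-t}\rangle
=\langle\Pi H,G\circ\theta_{-t}\rangle+o(1)=\langle\Pi H,G\rangle+o(1).
\]
The limit exists, so it equals the Ces\`aro limit. The averages $t^{-1}\int_0^tH\circ\theta_s\,ds$ converge in $L^2(Q)$ by the mean ergodic theorem. They converge almost everywhere to $h/\bar X$, because $N(t)/t\to1/\bar X$. Since $\bar X$ is a translation-invariant function of the pattern, \eqref{eq:campbell} gives $\langle h/\bar X,G\rangle=\delta h\rho$. Hence $\rho<\infty$, and by \eqref{eq:second},
\[
\frac1\delta\int_0^\delta\{m(t+h-\tau)-m(t-\tau)\}\,d\tau\longrightarrow h\rho .
\]
For $\delta<h$, the integrand lies between $m(t+h-\delta)-m(t)$ and $m(t+h)-m(t-\delta)$. As $h$ is arbitrary, all limit points of $m(t+h)-m(t)$ lie in $[(h-\delta)\rho,(h+\delta)\rho]$ for $\delta<h/2$. Now let $\delta\to0$.
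\end{proof}

\begin{lemma}\label{lem:couple}
Let $X^M=(X^M_j)_{j\le0}$, $M\ge1$, be positive random sequences defined on the same space as $X$. Suppose that:
\begin{itemize}
\item[(i)] for each $M$, $X_j^M=X_j$ for all but finitely many $j$;
\item[(ii)] for each $j$, $X_j^M\to X_j$ in probability;
\item[(iii)] the law of $X^M$ converges in total variation to that of $X^-$.
\end{itemize}
Put $D_M=\sum_{j\le0}(X^M_j-X_j)$. Then, for every remote $F$ and every $v$,
\[
E|\Phi(X,v+D_M)-\Phi(X,v)|\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
By (i), $T_{-n}(X^M)=T_{-n}(X)-D_M$ for all large $n$. Since $F$ is remote, $\Phi(X^M,v)=\Phi(X,v+D_M)$. Given $\delta>0$, choose a bounded continuous function $G$ of finitely many coordinates of the past such that $E|\Phi(X,v)-G(X)|<\delta$. By (iii), $\limsup_ME|\Phi(X^M,v)-G(X^M)|\le\delta$. By (ii), $E|G(X^M)-G(X)|\to0$. Hence $\limsup_ME|\Phi(X^M,v)-\Phi(X,v)|\le2\delta$.
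\end{proof}

\begin{lemma}\label{lem:mart}
For a regular process with $I_n<\infty$, we have $E(\xi_n\,|\,X_{-1},X_{-2},\dots)=0$.
\end{lemma}

\begin{proof}
Condition on $(X_j)_{j<-n}$, and use the coordinates $y_0=\log X_0$ and $y'=(\log X_{-1},\dots,\log X_{-n})$. Let $q(y_0,y')$ be the conditional density of $y_0$ given $y'$, obtained from $f$ by the change of variables. Let $q_1(y')$ be the density of $y'$, which is a product of $n$ such factors. Both functions are locally Lipschitz.

Write $\partial$ for the derivative in the direction $(1,\dots,1)$. Then $\xi_n=\partial q/q$ on $\{q>0\}$, and $\partial q=0$ almost everywhere on $\{q=0\}$. Since $E|\xi_n|<\infty$, almost surely $\iint|\partial q|\,q_1\,dy_0dy'<\infty$.

Let $\chi(y')$ be smooth, with compact support in the open set $\{q_1>0\}$. Then $\chi\,\partial q$ is integrable. Let $\zeta$ be a smooth compactly supported function on $\R$ that equals one near zero. Integration by parts gives
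\[
\iint\partial q\;\chi(y')\,\zeta(y_0/K)=-\iint q\,\big\{\partial\chi(y')\,\zeta(y_0/K)+K^{-1}\chi(y')\,\zeta'(y_0/K)\big\}.
\]
We have $\int q\,dy_0=1$ for almost every $y'\in\{q_1>0\}$. Letting $K\to\infty$ therefore yields $\iint\chi\,\partial q=-\int\partial\chi=0$. Thus $\int\partial q\,dy_0=0$ for almost every such $y'$, which is the claim. For $n=0$, omit $y'$ and take $\chi=1$.
\end{proof}

\begin{lemma}\label{lem:cost}
Consider a regular process with $I_n\le J_n$ for all $n$, and fix $M\ge1$. Let $u=(u_j)_{0\le j<M}$ with $u_j=1/J_j$, and let $Y=(\log X_{-j})_{0\le j<M}$. There is a random variable $S$ with $E(S^2)\le4R_M$, and with $E(S^2)\le R_M$ if $(J_n)$ is constant, such that the following hold.
\begin{itemize}
\item[(a)] For $\eta\ge0$, replacing $Y$ by $Y+\eta u$ changes the law of $X^-$ by at most $\eta R_M^{1/2}$ in total variation.
\item[(b)] If $\Psi\in C^1(\R^M)$ is bounded and $E|\partial_u\Psi(Y)|<\infty$, then $E\{\partial_u\Psi(Y)\}=-E\{\Psi(Y)S\}$. Here $\partial_u=\sum_ju_j\,\partial/\partial y_j$.
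\end{itemize}
\end{lemma}

\begin{proof}
Given $(X_j)_{j\le-M}$, the vector $Y$ has the locally Lipschitz density $\pi=\prod_{j<M}q_j$, where $q_j$ is the conditional density of $\log X_{-j}$ given its past. Define
\[
S=\partial_u\log\pi(Y)=\sum_{j<M}S_j,\qquad S_j=\partial_u\log q_j .
\]
Set $u_M=0$. The factor $q_j$ involves only $y_j,\dots,y_{M-1}$. On these coordinates, $u$ is the sum over $j\le k<M$ of $u_k-u_{k+1}$ times the indicator of $\{j,\dots,k\}$. Hence
\begin{equation}\label{eq:layer}
S_j=\sum_{k=j}^{M-1}(u_k-u_{k+1})\,\xi_{k-j}\circ\sigma^{-j}.
\end{equation}
The coefficients are nonnegative, and $\|\xi_{k-j}\|_2\le J_k^{1/2}=u_k^{-1/2}$. Minkowski's inequality gives
\[
\|S_j\|_2\le\sum_{k=j}^{M-1}\frac{u_k-u_{k+1}}{\sqrt{u_k}}\le2\sum_{k=j}^{M-1}\big(\sqrt{u_k}-\sqrt{u_{k+1}}\big)=2\sqrt{u_j}.
\]
If $(J_n)$ is constant, only the last term of \eqref{eq:layer} is present, and $\|S_j\|_2\le\sqrt{u_j}$. The variable $S_j$ is a function of $(X_i)_{i\le-j}$, and by Lemma \ref{lem:mart} it has mean zero given $(X_i)_{i<-j}$. The $S_j$ are therefore orthogonal. Both bounds on $E(S^2)$ follow, since $\sum_{j<M}u_j=R_M$.

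For (a), note that $\partial_u\pi=0$ almost everywhere on $\{\pi=0\}$, and that
\[
\int|\pi(y-\eta u)-\pi(y)|\,dy\le\eta\int|\partial_u\pi|\,dy .
\]
After averaging over $(X_j)_{j\le-M}$, the total variation distance is at most $\eta E|S|/2\le\eta R_M^{1/2}$. For (b), the function $\Psi\pi$ is locally Lipschitz, and almost surely both it and $\partial_u(\Psi\pi)$ are integrable. Hence $\int\partial_u(\Psi\pi)\,dy=0$, and we take expectations.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}
(i) After multiplying $(J_n)$ by a constant, we may assume that $I_n\le J_n$. Let $\eta_M=R_M^{-3/4}$, which tends to zero. Let $\eta$ be uniform on $[0,\eta_M]$ and independent of $X$. Define
\[
X^M_{-j}=X_{-j}\,e^{\eta/J_j}\quad(0\le j<M),\qquad X^M_{-j}=X_{-j}\quad(j\ge M).
\]
Conditions (i) and (ii) of Lemma \ref{lem:couple} are clear. By Lemma \ref{lem:cost}(a), the laws of $X^M$ and $X^-$ differ by at most $R_M^{-1/4}$, which gives (iii). Consequently, for every remote $F$ and every $v$,
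\begin{equation}\label{eq:condlim}
E\{\Phi(X,v+D_M)\,|\,X\}\longrightarrow\Phi(X,v)\quad\text{in }L^1(P).
\end{equation}

We next show that, given $X$, the displacement $D_M$ is nearly uniform on a long interval. Let $B_M=\sum_{j<M}X_{-j}/J_j$ and $A_k=k^{-1}\sum_{j<k}X_{-j}$. With $u$ as in Lemma \ref{lem:cost} and $u_M=0$, summation by parts gives
\begin{equation}\label{eq:abel}
\frac{B_M}{R_M}=\sum_{k=1}^M\frac{k(u_{k-1}-u_k)}{R_M}\,A_k .
\end{equation}
The weights are nonnegative and sum to one, and each fixed weight tends to zero because $R_M\to\infty$. By the ergodic theorem, $B_M/R_M\to\bar X>0$ almost surely.

We have $D_M=d_M(\eta)$, where $d_M(z)=\sum_{j<M}X_{-j}(e^{z/J_j}-1)$. On $[0,\eta_M]$,
\[
B_M\le d_M'\le B_M\,e^{\eta_M/J_0}.
\]
Hence $\ell_M=d_M(\eta_M)\ge\eta_MB_M=R_M^{1/4}B_M/R_M\to\infty$ almost surely. Given $X$, the density of $D_M$ on $[0,\ell_M]$ is at least
\[
\frac{e^{-\eta_M/J_0}}{\eta_MB_M}\ge\frac{e^{-\eta_M/J_0}}{\ell_M}.
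\]
Its law is therefore within $\eta_M/J_0$ of the uniform law on $[0,\ell_M]$. It follows that
\[
\big|E\{\Phi(X,v+D_M)-\Phi(X,D_M)\,|\,X\}\big|\le\|F\|_\infty\Big(\frac{4\eta_M}{J_0}+\frac{2|v|}{\ell_M}\Big)\longrightarrow0
\]
almost surely. Together with \eqref{eq:condlim}, this gives $\Phi(X,v)=\Phi(X,0)$ almost surely, for each $v$. By Fubini's theorem the process forgets its phase, and Lemma \ref{lem:phase} applies.

(ii) Apply Proposition \ref{prop:ext}, whose proof below uses none of the theorems, with
\begin{equation}\label{eq:cn}
c_n=\max\big\{(J_0/J_n)^{1/2},\,(n+1)^{-1}\big\}.
\end{equation}
This sequence is nonincreasing, $c_0=1$ and $\sum_nc_n=\infty$. We obtain $I_n\le400J_n/J_0$. Moreover, since $J_0R_n\ge1$ for $n\ge1$,
\begin{equation}\label{eq:csum}
\sum_{j<n}c_j^2\le J_0R_n+\pi^2/6\le3J_0R_n .
\end{equation}
The right side is bounded when $\sum_n1/J_n<\infty$, so Proposition \ref{prop:ext}(iii) applies.
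\end{proof}

\subsection{Proof of Corollary \ref{cor:tv}}

\begin{proof}
We first work under $P^*$. Write the pattern as $\theta_v\omega(X)$ with $0\le v<X_1$, so that $\iH_0$ is generated by $(X^-,v)$. Given $\iH_0$, every vector $(X_1,\dots,X_k)$ has a density. Hence, for $b>0$, the conditional law of the pattern $W$ in $(0,b]$ has a jointly measurable density $g(\omega,w)$ with respect to the law $\nu$ of a unit-rate Poisson process on $(0,b]$.

The conditional density of $W$ given $\iH_{-t}$ is $E^*\{g(\cdot,w)\,|\,\iH_{-t}\}$. By the reverse martingale theorem and Theorem \ref{th:main}(i), it converges in $L^1(P^*)$ to $E^*g(\cdot,w)$ for $\nu$-almost every $w$. The $L^1$ distance is at most $2E^*g(\cdot,w)$, which is $\nu$-integrable, so we may integrate over $w$. By stationarity we obtain the following for each $K>1$. Under $P^*$, the joint law of the patterns in $(-\infty,r+K]$ and $(t-K,t+h]$ is at a distance $\beta_K(t)\to0$ from the product of their laws.

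Now let $A$ be the part of $\omega(X)$ in $(-\infty,r]$. Let $\Psi(a,w)$ be measurable with values in $[0,1]$, and put $\Psi_0(a,w)=\Psi(a,w)-\int\Psi(a,w')P_h^*(dw')$. Let $C_K=\{1/K\le X_1\le K\}$. Then
\[
E\{1_{C_K}\Psi_0(A,W_t)\}=E^*\Big\{\frac{\mu}{X_1}\,1_{C_K}\,\Psi_0(A,W_{t-v})\Big\},
\]
where on the right $W_{t-v}$ is read from the stationary pattern. The event $C_K$, and on this event the variables $v$, $X_1$ and $A$, are determined by the stationary pattern in $(-\infty,r+K]$. On $C_K$, the window $W_{t-v}$ is determined by $v$ and the pattern in $(t-K,t+h]$.

Under the product law, $W_{t-v}$ has conditional law $P_h^*$ given the first pattern, so the right side vanishes. Its actual absolute value is therefore at most $2\mu K\beta_K(t)$. Thus
\[
|E\Psi_0(A,W_t)|\le2\mu K\beta_K(t)+P(C_K^c),
\]
uniformly in $\Psi$. Letting $t\to\infty$ and then $K\to\infty$ proves the first claim. The second follows by approximating $dP'/dP$ in $L^1(P)$ by a bounded $\iH_r$-measurable function, with $r$ large.
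\end{proof}

\subsection{Proof of Theorem \ref{th:var}}

\begin{proof}
Part (ii) follows from Proposition \ref{prop:ext}, \eqref{eq:cn} and \eqref{eq:csum}.

For part (i), put $n=\lfloor t/\mu\rfloor$ and $s=R_n^{1/2}$. Then $s\to\infty$ and $s=O(n^{1/2})$. Under $P^*$, the count in $(0,t]$ is $N^*(t)=\#\{k\ge1:T_k\le t+v\}$, and it has mean $t/\mu$. Define
\[
Z_t=\frac{N^*(t)-t/\mu}{s},\qquad Z_t'=\frac{t-T_n}{\mu s}.
\]
We may assume that $a=\liminf_tE^*(Z_t^2)$ is finite. Pass to a sequence of times along which this lower limit is attained and $Z_t$ converges in law to some $Z$. By Fatou's lemma, $E(Z^2)\le a$.

We first transfer this limit to $Z_t'$. Fix $z\in\R$ and let $k=\lceil t/\mu+zs\rceil$, which is positive for large $t$. Then $\{Z_t\ge z\}=\{T_k\le t+v\}$. By stationarity and the ergodic theorem, $(T_k-T_n)/(\mu s)\to z$ in probability under $P$, and hence under $P^*$. Thus $\{Z_t\ge z\}=\{Z_t'\ge z+o_p(1)\}$, and $Z_t'\Rightarrow Z$ under $P^*$.

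The same convergence holds under $P$. To see this, let $\psi$ be bounded and Lipschitz. For each fixed $j$, $Z_t'\circ\sigma^j-Z_t'\to0$ in probability. Averaging over $0\le j<K$ and using stationarity gives
\[
E^*\psi(Z_t')-E\psi(Z_t')=E\Big\{\Big(\frac{X_1}{\mu}-1\Big)\psi(Z_t')\Big\}=E\Big\{\Big(\frac{T_K}{K\mu}-1\Big)\psi(Z_t')\Big\}+o(1).
\]
By the $L^1$ ergodic theorem, the last expectation tends to zero as $K\to\infty$, uniformly in $t$.

Now take $\psi(z)=K\arctan(z/K)$. Apply Lemma \ref{lem:cost}(b), with $M=n$ and the indices shifted to the block $X_n,\dots,X_1$, to $\Psi=\psi(Z_t')$. Since $\partial_uT_n=B:=\sum_{j<n}X_{n-j}/J_j$, we obtain
\[
E\Big\{\psi'(Z_t')\,\frac{B}{\mu R_n}\Big\}=\frac{E\{\psi(Z_t')S\}}{s}\le2\,\|\psi(Z_t')\|_2 .
\]
The variable $B$ has the law of $B_n$. By \eqref{eq:abel} and the $L^1$ ergodic theorem, $B/(\mu R_n)\to1$ in $L^1$. Passing to the limit gives $E\psi'(Z)\le2\|\psi(Z)\|_2\le2a^{1/2}$. Letting $K\to\infty$ yields $a\ge1/4$.

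If $J_n\equiv J$, Lemma \ref{lem:cost} allows the factor $2$ to be replaced by $1$, so $a\ge1$. In this case $R_n=n/J\sim E^*N(t)/J$.
\end{proof}

\subsection{Proof of Theorem \ref{th:rigid}}

\begin{proof}
By Lemma \ref{lem:phase}, it suffices to show that the process forgets its phase. If $F$ is remote, so is $\omega\mapsto b^{-1}\int_0^bF(\theta_v\omega)\,dv$ for each $b>0$. By Lebesgue's differentiation theorem, it is enough to treat these averages for rational $b$. We may therefore assume that $\Phi(x,\cdot)$ is Lipschitz with a constant $\Lambda$ that does not depend on $x$. The set
\[
\mathcal P=\{s\in\R:\ \Phi(X,\cdot+s)=\Phi(X,\cdot)\ \text{almost surely}\}
\]
is then a closed subgroup of $\R$.

We claim that $\mathcal P$ contains every point $s$ in the support of the law of $\Delta_k$. For $M\ge k$, obtain $X^M$ by resampling the block $X_{-M+1},\dots,X_{-M+k}$ given all other durations. This leaves the law unchanged, and each fixed coordinate is eventually untouched. So Lemma \ref{lem:couple} applies.

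Fix $v\in\R$ and $\delta>0$, and put
\[
G(X)=P(|\Delta_k-s|<\delta\,|\,X),\qquad H(X)=\big(|\Phi(X,v+s)-\Phi(X,v)|-\Lambda\delta\big)_+ .
\]
Then $E(G)>0$. On the event $\{|D_M-s|<\delta\}$ we have $|\Phi(X,v+D_M)-\Phi(X,v)|\ge H(X)$, and this event has conditional probability $G(\sigma^{-M}X)$ given $X$. Lemma \ref{lem:couple} therefore gives $E\{H(X)G(\sigma^{-M}X)\}\to0$. By ergodicity, the Ces\`aro limit of this sequence is $E(H)E(G)$. Hence $H=0$ almost surely. Letting $\delta\to0$, and using rational $v$ and continuity, proves the claim.

Under (i), it follows that $\mathcal P=\R$, so $\Phi(X,\cdot)$ is almost surely constant.

Under (ii), $\mathcal P$ contains some $d>0$. For $\alpha=2\pi j/d$ with $j\ge1$, consider the Fourier coefficient $\Gamma(x)=\int_0^de^{-i\alpha v}\Phi(x,v)\,dv$. Since $\Phi(\sigma x,v)=\Phi(x,v+x_1)$, periodicity gives $\Gamma(\sigma X)=e^{i\alpha X_1}\Gamma(X)$. By ergodicity $|\Gamma|$ is constant, and the constant is zero because the process is not arithmetic. Thus the real, continuous, periodic function $\Phi(X,\cdot)$ is almost surely constant.

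For the last assertion, suppose that $\mu<\infty$ and the process is arithmetic. Then $\theta_v\omega(x)\mapsto e^{i\alpha v}\Gamma(x)$ is an eigenfunction of the flow with nonzero frequency. So $P^*$ is not mixing, and part (b) of Definition \ref{def:ren} fails.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ext}}

\begin{proof}
Put $p_k=c_{k-1}-c_k\ge0$, so that $\sum_kp_k\le1$. The process \eqref{eq:ext} has mean one and values in $[1/2,3/2]$. It is ergodic because it is a factor of an i.i.d.\ sequence.

\emph{The conditional density.} Consider a discrete renewal process whose step exceeds $j$ with probability $c_j$, where an infinite step is allowed. Its renewal sequence satisfies $a_0=1$ and $a_j=\sum_{k<j}a_kp_{j-k}$. The mean step is $\sum_jc_j=\infty$, so $a_j\to0$ (Erd\H{o}s, Feller and Pollard, 1949; in the defective case $\sum_ja_j<\infty$). Decomposing according to the last renewal up to $n$ gives $\sum_{k\le n}a_kc_{n-k}=1$. Since $(c_j)$ is nonincreasing,
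\begin{equation}\label{eq:asum}
\sum_{k=0}^na_k\le1/c_n .
\end{equation}

Substituting \eqref{eq:ext} and using the renewal equation, we find
\[
\sum_{k=0}^na_k(X_{-k}-1)=\eps_0-\sum_{j>n}r_{n,j}\,\eps_{-j},\qquad r_{n,j}=\sum_{k\le n}a_kp_{j-k}.
\]
Here $0\le r_{n,j}\le a_j$ and $\sum_{j>n}r_{n,j}\le\sum_{k\le n}a_kc_{n-k}=1$. Hence $\sum_{j>n}r_{n,j}^2\le\sup_{j>n}a_j\to0$. The left side therefore converges to $\eps_0$ in $L^2$, and almost surely along a deterministic subsequence $(n_i)$.

For a sequence $(x_1,x_2,\dots)$ of lagged durations, define $G=\lim_i\sum_{k=1}^{n_i}a_k(x_k-1)$ if the limit exists and is finite, and $G=0$ otherwise. Then $X_0=1-G(X_{-1},X_{-2},\dots)+\eps_0$ almost surely, and $\eps_0$ is independent of the earlier durations. So
\[
f(x_0\,|\,x_1,x_2,\dots)=\varphi\big(x_0-1+G(x_1,x_2,\dots)\big)
\]
is a conditional density. Existence of the limit is unaffected by changing finitely many coordinates, and where it exists $G$ is affine in those coordinates, with slopes $a_k$. Since $\varphi\in C^1(\R)$, the process is regular.

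\emph{Part (i).} The score \eqref{eq:score} is
\[
\xi_n=1+\frac{\varphi'}{\varphi}(\eps_0)\sum_{k=0}^na_kX_{-k}.
\]
Direct integration gives $\int(\varphi')^2/\varphi=16\pi^2$. By \eqref{eq:asum} and $X_{-k}\le3/2$, we obtain $\|\xi_n\|_2\le1+6\pi/c_n\le20/c_n$.

\emph{Part (ii).} Summing \eqref{eq:ext} gives
\begin{equation}\label{eq:Tn}
T_n-n=\sum_{j=0}^{n-1}c_j\,\eps_{n-j}-\sum_{j\ge0}(c_j-c_{j+n})\,\eps_{-j}.
\end{equation}
Since $(c_j-c_{j+n})^2\le c_j^2-c_{j+n}^2$, the squared coefficients in \eqref{eq:Tn} sum to at most $2\sum_{j<n}c_j^2$. Let $n=\lfloor t\rfloor$ and $0\le v\le3/2$. All durations are at least $1/2$, so
\begin{equation}\label{eq:NT}
|N(t+v)-n|\le2|T_n-n|+6 .
\end{equation}
The weight $X_1/\mu$ that defines $P^*$ is at most $3/2$. Part (ii) follows from \eqref{eq:Tn}, \eqref{eq:NT} and $c_0=1$.

\emph{Part (iii).} The function $b\mapsto E\cos(2\pi b\eps_0)$ is continuous and positive on $[-1,1]$, and it equals $1-O(b^2)$ near zero. It is therefore at least $\exp(-C'b^2)$ on $[-1,1]$, for some constant $C'$. All coefficients in \eqref{eq:Tn} lie in $[-1,1]$. By independence and symmetry of the $\eps_j$,
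\[
E\cos(2\pi T_k)\ge\delta:=\exp\Big(-2C'\sum_{j\ge0}c_j^2\Big)>0\qquad\text{for all }k\ge1 .
\]
By \eqref{eq:Tn} and \eqref{eq:NT}, $E|N(n)-n|$ is bounded. Hence $m(t)/t\to1$, and
\begin{equation}\label{eq:osc}
\int_{(0,n]}\cos(2\pi t)\,dm(t)=E\sum_{k=1}^{N(n)}\cos(2\pi T_k)\ge\delta n-O(1).
\end{equation}

Suppose that $m(t+h)-m(t)$ had a limit for every $h>0$. That limit would be $h$, because $m(t)/t\to1$. Approximating the cosine by step functions would then give $\int_{(j,j+1]}\cos(2\pi t)\,dm(t)\to0$ as $j\to\infty$. The left side of \eqref{eq:osc} would be $o(n)$, a contradiction.
\end{proof}

\end{document}
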